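\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathcal C}

\begin{document}

\title{Memory size bounds of prefix DAGs\\ with bounded lookup depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This report determines how many memory accesses a prefix DAG needs to meet the
entropy bound. The trie is complete, and its $n$ leaves are labeled
independently from a fixed set of next hops, with an entropy $H$ that may depend
on $n$. Each node of the DAG is a table of pointers indexed by the next few
address bits. For every fixed $t\ge3$ we find, up to a constant factor, the
expected minimum number of pointers when a lookup may read $t$ tables, provided
that the expected number of non-default leaves exceeds a constant. The entropy
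bound of $O(nH/\log n)$ pointers is attainable if and only if
$H=\Omega(n^{-\alpha_t}\log n)$, where
$\alpha_3,\alpha_4,\ldots=\frac14,\frac13,\frac37,\frac7{15},\ldots$\,. For
$H=n^{-\alpha}$ with $\alpha_t<\alpha<\alpha_{t+1}$, the overhead has order
$(\log n)^{1/3}$ if $t=3$ and $(\log n)^{1/2}$ if $t\ge4$. For
$\alpha_{t+1}<\alpha<1$ it is a power of $n$. Two accesses meet the entropy
bound if and only if $H\ge2^{-O(\sqrt{\log n})}$.
\end{abstract}

\section{Coupon Collector's Problem with Keyed Coupons}

The memory bounds of Tapolcai, R\'etv\'ari and K\H{o}r\"osi \cite{TRK} rest on an
upper estimate for the number of different coupons in a sample. Lower bounds need
an estimate in the opposite direction, and it must hold against a data structure
that is built after the sample is seen. A standard second moment argument
provides one.

Coupons are drawn independently, a fixed number of times, from a common
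distribution. Let $\C$ be a set of equally likely coupons. A draw that falls in
$\C$ is a \emph{hit}, and $\mu>0$ is the expected number of hits. Every coupon of
$\C$ carries one of $f$ \emph{keys}, and all keys are carried by equally many
coupons.

\begin{lemma}\label{coupon}
Let $0<\gamma<1$ and $A>0$. The probability of having fewer than $(1-\gamma)\mu$
hits is at most $1/(\gamma^2\mu)$. The probability that some set of at most $A$
keys receives more than $\gamma\mu$ hits is at most
\[
\frac1{\gamma^2}\left(\frac A\mu+\frac Af\right).
\]
\end{lemma}
\begin{proof}
The first claim is Chebyshev's inequality. For the second, let $Q$ be the sum
over all keys of the squared number of hits. Each of these numbers is binomial
with mean $\mu/f$, so $E(Q)\le\mu+\mu^2/f$. If at most $A$ keys receive more than
$\gamma\mu$ hits, then $AQ>\gamma^2\mu^2$ by the Cauchy--Schwarz inequality.
Markov's inequality gives the claim.
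\end{proof}

\section{Multibit Trie-folding}

As in \cite{TRK}, the trie $T$ is a complete binary tree with independent,
identically distributed next hops on its leaves. A most probable next hop is
chosen as the \emph{default}, and a leaf with any other label is an
\emph{exception}. Logarithms are to base $2$. The parameters are the following.
\begin{itemize}
\item $h$ is the height of $T$, and $n=2^h$ is the number of leaves.
\item $\delta\ge2$ is the number of next hops. It is fixed, but their
distribution may depend on $h$. Its entropy is $H$.
\item $\varepsilon>0$ is the probability of an exception, and
$\ell=\lceil\log(1/\varepsilon)\rceil$. Thus $2^{-\ell}\le\varepsilon<2^{1-\ell}$.
\item $\nu=h-\ell$ and $N=2^\nu$. The expected number of exceptions is between
$N$ and $2N$.
\end{itemize}

A \emph{multibit prefix DAG} has a root and one terminal for each next hop. Every
inner node has a \emph{stride} $s\ge1$ and a table of $2^s$ pointers. A lookup
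starts at the root, and in each inner node it follows the pointer selected by the
next $s$ address bits. It must reach the correct terminal after reading at most
$h$ bits. The \emph{size} is the total number of pointers. The \emph{depth} of a
node is the largest number of inner nodes on a path starting there, and the depth
of the DAG is that of its root. For example,
\[
0100\ 0000\ 0100\ 0011\quad\Rightarrow\quad
\text{root}=[u,0,u,w],\quad u=[0,1,0,0],\quad w=[0,1]
\]
has size $10$ and depth $2$.

Let $S_t\le n$ be the least size of a DAG of depth at most $t$ for $T$. Unless
stated otherwise, $t\ge3$ is fixed and constants depend only on $t$ and $\delta$.
We assume throughout that $N$, and hence $h$, exceeds a large enough constant.

The entropy $H$ exceeds the binary entropy of $\varepsilon$ by at most
$\varepsilon\log\delta$, and $\varepsilon\le1-1/\delta$. Therefore
\[
M:=nH/h=\Theta(N\ell/h).
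\]
A DAG of size $S\le n$ has a prefix-free description of $O(h(S+1))$ bits. The
source coding theorem thus gives
\begin{equation}\label{entropy}
E(S_t)=\Omega(M),
\end{equation}
with a constant independent of $t$. We say that the \emph{entropy bound} is met
if $E(S_t)=O(M)$. With pointers of $\Theta(h)$ bits this means $O(nH)$ bits.

Trie-folding \cite{TRK,RTKMH} uses stride $1$ and depth $h$. For
$H\ge n^{-1+\Omega(1)}$, Theorem~3 of \cite{TRK} bounds its memory by
$O(nH\log(2+1/H))$ bits. Tries with fixed and with variable strides were
optimized by Srinivasan and Varghese \cite{SV}, and the depth of random
level-compressed tries was analyzed in \cite{AN,JS}. These structures do not
share subtrees. The closest work is that of K\H{o}r\"osi et al.\ \cite{KTMMR}, who
combine level compression with folding, show that the resulting optimization
problem is NP-complete, and give a heuristic for it. We know of no earlier tight
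bound on the size of such DAGs at a prescribed depth.

Our constructions borrow two ideas from hashing: a second table sized by the
collisions in its bucket \cite{FKS}, and a table that is doubled until no bucket
overflows, as in extendible hashing \cite{Fl}. Sharing all short subtables and
counting different subtables are standard for decision diagrams \cite{LL}. Our
lower bounds concern the DAGs defined above. They do not apply to structures that
compute with the address, such as succinct dictionaries \cite{Pa}.

Put $c_d=1-2^{-d}$ and define the thresholds
\[
\alpha_3=\frac14,\qquad
\alpha_t=\frac{c_{t-3}}{1+c_{t-3}}=\frac{2^{t-3}-1}{2^{t-2}-1}\quad(t\ge4).
\]
Let $g=\ell-\alpha_th$ be the distance from the threshold, and let
\begin{equation}\label{Rdef}
G=1+\max\{g,0\},\qquad \Lambda=\max\{1,2^{3\ell-h}\},\qquad
R=\min\{G^{1/2},(G\Lambda)^{1/3}\},
\end{equation}
\begin{equation}\label{sigmadef}
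\sigma_t=
\begin{cases}
\dfrac{3h-2\ell}{3+c_{t-2}} & \text{if }\ell\le h/2,\\[3mm]
\displaystyle\min_{0\le i<t}\ \frac{h+i\nu}{i+1+c_{t-1-i}} & \text{if }\ell>h/2.
\end{cases}
\end{equation}
The main result, Theorem~\ref{main}, is that $E(S_t)=\Theta(MR+2^{\sigma_t})$.
The following facts are immediate from the definitions.
\begin{enumerate}
\item[(F1)] If $t\ge4$, then $\ell-c_{t-3}\nu=(1+c_{t-3})g$ and $3\ell-h\ge3g$.
The latter gives $\Lambda\ge G$, so $R=G^{1/2}$.
\item[(F2)] If $\ell\le h/2$, then
$\sigma_t=\nu+(\ell-c_{t-2}\nu)/(3+c_{t-2})$. If $\ell\le h/5$, then $R=1$ and
$\sigma_t\le\nu-h/20$, so $2^{\sigma_t}=O(M)$.
\item[(F3)] If $\ell>h/2$, then $h-2\nu+2^{i+1-t}\nu\ge2^{-t}h$ for all $i\ge0$.
Hence $\sigma_t\ge\nu+2^{-t}h/(t+1)$, and both $hN$ and $MR$ are
$O(2^{\sigma_t})$.
\end{enumerate}

Leaves are at level $0$ and the root is at level $h$. A \emph{block} of level $j$
consists of the $2^j$ leaves below a node of $T$. Its \emph{content} is its
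string of labels, which we also call a string of level $j$. A node of a DAG
\emph{serves} such a string if it answers all lookups with $j$ address bits
according to that string.

Two leaves \emph{split} at the level of their lowest common ancestor. A block of
level $y$ has $2^{y+z-2}$ pairs of leaves that split at level $z\le y$. Hence
\begin{equation}\label{pairs}
E(\text{number of pairs of exceptions that split at level }z)\le2^{h+z-2\ell}.
\end{equation}

\subsection{Upper bounds}

We adapt the division of \cite{TRK} into three parts. The \emph{head} is the root
table. The \emph{tail} serves all sufficiently simple strings and does not depend
on $T$. The \emph{body} leads from the head to the tail.

\begin{lemma}\label{tail}
For fixed $d\ge0$ and any $\sigma\ge0$, a total of $O(2^\sigma)$ pointers
suffices to serve, in depth at most $d$, all strings that have at most one
exception and level at most $c_d\sigma$.
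\end{lemma}
\begin{proof}
For $d=0$ the terminals suffice. To pass from $d-1$ to $d$, consider the levels
$c_{d-1}\sigma<j\le c_d\sigma$. Give each of the at most $\delta2^j$ strings of
level $j$ a table that leads to level $\lfloor c_{d-1}\sigma\rfloor$. The new
tables have $O(2^{(2c_d-c_{d-1})\sigma})=O(2^\sigma)$ pointers.
\end{proof}

\begin{lemma}\label{dense}
If $\ell\le h/5$, then $E(S_3)=O(M)$.
\end{lemma}
\begin{proof}
Let
\begin{equation}\label{Kdef}
K=\left\lfloor\frac h{2\ell+2\log\delta}\right\rfloor\ge2,\qquad
y=\lfloor\log(K2^\ell/8)\rfloor .
\end{equation}
Then $K=\Theta(h/\ell)$ and $2^{h-y}=\Theta(M)$. Call a string \emph{light} if it
has at most $K$ exceptions, and \emph{heavy} otherwise. On each level $j\le y$
there are at most $(\delta2^\ell)^K\le\sqrt n$ light strings. This is clear if
$2^j<K$, and otherwise it follows from
$\sum_{i\le K}\binom{2^j}i\le(e2^j/K)^K$. The tail stores each of them in a single
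table, using $O(2^y\sqrt n)=O(hn^{7/10})=O(M)$ pointers.

For $0\le x\le y$, a block of level $y-x$ is heavy with probability at most
$(e2^{y-x}\varepsilon/(K+1))^{K+1}\le2^{-(K+1)x}$. Therefore
\begin{equation}\label{heavy}
E(\text{number of heavy blocks of level }y-x)\le2^{h-y-Kx}.
\end{equation}
The head leads to level $y$. Each heavy block of that level gets a table with the
least stride that makes all its sub-blocks light. If this stride is $x+1$, the
block has a heavy sub-block of level $y-x$. So the expected size of the body is
at most $\sum_{x\ge0}2^{x+1}2^{h-y-Kx}\le4\cdot2^{h-y}$.
\end{proof}

\begin{lemma}\label{sparse}
If $\ell>h/5$, then $E(S_t)=O(MR+2^{\sigma_t})$.
\end{lemma}
\begin{proof}
Now $M=\Theta(N)$. Put
\[
\sigma=\lceil\max\{\sigma_t,\nu+\log R\}\rceil,\qquad r=\sigma-\nu,\qquad
y=h-\sigma=\ell-r.
\]
We construct a DAG of expected size $O(2^\sigma)$. The head leads to level $y$,
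and the tail contains the nodes of Lemma~\ref{tail} for all $d<t$. Call a block
of level $y$ \emph{crowded} if it has at least two exceptions. Suppose first that
\begin{equation}\label{star}
(3+c_{t-2})\sigma\ge\max\{2h,\,3h-2\ell\}.
\end{equation}
This holds if $\ell\le h/2$, and also if the minimum in \eqref{sigmadef} is
attained at $i=0$. It implies $y\le c_{t-1}\sigma$, so the tail serves the
uncrowded blocks in depth $t-1$.

By \eqref{pairs}, the expected number of crowded blocks is $O(2^{h+y-2\ell})$.
We may therefore \emph{extend} their tables, wherever necessary, so that they
reach a level at most $c_{t-2}\sigma$. By \eqref{star}, the expected cost of all
extensions is $O(2^{h+2y-2\ell-c_{t-2}\sigma})=O(2^\sigma)$.

\emph{Case $t\ge4$.} Consider a crowded block with $X$ exceptions, and let $z$ be
the lowest level at which two of them split. Reading $D=y-z+1$ bits separates all
of them. If $z>c_{t-3}\nu$, we read these bits in one table and extend it. The
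tail then finishes in $t-2$ accesses. If $z\le c_{t-3}\nu$, we read them in two
steps of strides $\lceil D/2\rceil$ and $\lfloor D/2\rfloor$, omitting a step of
stride $0$. The tail then finishes in $t-3$ accesses. Sub-blocks without
exceptions need no table, so the two steps cost at most
$(X+1)2^{\lceil D/2\rceil}$.

Charge the cost of the block to a pair that splits at level $z$. Conditioned on
two given leaves being exceptions, the mean of $X$ is at most
$2+2^y\varepsilon\le4$. By \eqref{pairs} and (F1), the expected cost before the
extensions is
\[
O\Bigl(\sum_{c_{t-3}\nu<z\le y}2^{h+z-2\ell}\,2^{y-z}
+\sum_{z\le y}2^{h+z-2\ell}\,2^{(y-z)/2}\Bigr)=O(GN2^{-r}).
\]
This is $O(2^\sigma)$, because $4^r\ge R^2=G$.

\emph{Case $t=3$.} Let $z_0=\lfloor\nu/3\rfloor$. Add to the tail a single table
for each string with two exceptions and level at most $z_0$. This costs
$O(2^{3z_0})=O(N)$. Call these strings, and all strings with at most one
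exception, \emph{simple}. Sub-blocks of simple strings are simple. Each different
non-simple content of level $y$ gets one table, with the least stride that leads
to simple strings. After the extension, the tail finishes in one access.

Suppose such a table leads to level $z-1$ before the extension. Then some
sub-block of level $z$ is not simple. The tables for which this sub-block has at
least three exceptions have expected total size at most
\[
\sum_{z\le y}2^{h-z}(2^z\varepsilon)^3\,2^{y-z+1}=O(2^{h+2y-3\ell})=O(N).
\]
In the other tables the sub-block holds exactly one pair $P$ of exceptions, and
both of its halves are simple. If $P$ splits at level $z(P)$, this forces
$z=\max\{z(P),z_0+1\}$. The table then has
$\omega(P)=2^{y+1-\max\{z(P),z_0+1\}}$ pointers. Since $\ell-\nu/3=4g/3$, summing
over all pairs of positions in a string of level $y$ gives
$\sum_P\omega(P)=O(G4^y)$.

The expected number of different contents with exceptions at both positions of
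$P$ is at most $2^{h-y}\varepsilon^2$. It is also at most
$\delta^2+2^h\varepsilon^3$, since at most $\delta^2$ of them have no third
exception. So the expected cost is
\[
O\bigl(G4^y\min\{2^{h-y-2\ell},\,1+2^{h-3\ell}\}\bigr)
=O\bigl(GN\min\{2^{-r},\,\Lambda4^{-r}\}\bigr).
\]
This is $O(2^\sigma)$, because $2^r\ge R$.

\emph{The remaining case.} If \eqref{star} fails, then $\ell>h/2$ and the minimum
in \eqref{sigmadef} is attained at some $i\ge1$. The $i$ accesses after the head
use stride $r$, or all remaining bits if there are fewer, with one table for each
block that contains an exception. Their expected cost is $O(N2^r)$. The first
table of a crowded block is enlarged until it separates the exceptions of the
block. By \eqref{pairs} and (F3) this costs $O(hN)=O(2^\sigma)$. An unfinished
lookup is now in a block with at most one exception, whose level is at most
$y-ir\le c_{t-1-i}\sigma$. The tail finishes it in $t-1-i$ accesses.
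\end{proof}

\subsection{Lower bounds}

Merging the terminals of all exceptions increases neither size nor depth. So for
lower bounds we assume that the labels are $0$ and $1$, where $1$ has probability
$\varepsilon$. For $\ell\ge2$, a given string of level at most $\ell$ with
$k\le3$ ones has probability $\Theta(2^{-k\ell})$.

Call a string or a block \emph{rough} if two sibling leaves in it have different
labels. If a node serves a rough string of level $j$, then no lookup from it
reads more than $j$ bits, and some lookup reads exactly $j$. Thus $j$ is the
largest sum of strides on a path from the node. In particular,
\begin{equation}\label{unique}
\text{a node serves at most one rough string.}
\end{equation}
The lookups into a rough block $B$ agree until some node reads the bit that
selects a half of $B$. We say that this node \emph{enters} $B$, and we write
$s(B)$ for the number of bits that it reads from that bit on.

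\begin{lemma}\label{segment}
In a DAG of size at most $S$, rough blocks $B_1,\dots,B_m$ of the same level with
different contents satisfy $\sum_i2^{s(B_i)}\le S$.
\end{lemma}
\begin{proof}
Let $j$ be the common level. The node that enters $B_i$ serves the content of a
block containing $B_i$, and by \eqref{unique} the node determines this string.
Its table is therefore divided into disjoint segments of $2^{s(B_i)}$ pointers,
one for each level-$j$ sub-block of the string. Blocks with different contents
use different segments.
\end{proof}

The next lemma shows that the tail of Lemma~\ref{tail} cannot be improved.

\begin{lemma}\label{cheap}
Consider a DAG of size at most $S$, where $S\ge1$. Let $A_d$ count the strings
with exactly one $1$, of any level, that are served by its nodes of depth at most
$d$. For fixed $d$ we have $A_d=O(S^{c_d})$.
\end{lemma}
\begin{proof}
Clearly $A_0\le1$. Let $d\ge1$ and $x=S^{2^{-d}}$. All strings in question are
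rough, except the one of level $0$. By \eqref{unique}, nodes with more than $x$
pointers serve at most $S/x$ of them. A string served by a node with $2^s\le x$
pointers is determined by $s$, the index of the pointer leading to its $1$, and
the string served through that pointer. Hence $A_d\le1+S/x+2xA_{d-1}$, and the
claim follows by induction.
\end{proof}

We use this lemma in the following way. In a DAG of depth at most $t$, suppose
that the lookup of a $1$ has made at least $i$ accesses and stands at a block of
level at least $v$ that contains no other $1$. Then its address modulo $2^v$ lies
in a set of at most $A_{t-i}$ residues, which depends only on the DAG, $i$ and
$v$.

The factor $R$ has a simple origin. A root with $N2^r$ pointers leaves about
$N2^{-r}$ pairs unseparated. Pairs that split one level lower are half as
frequent and need tables twice as long, so each of about $g$ levels costs the
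same. Balancing $2^r$ against $g2^{-r}$ gives a square root. For $\ell\le h/3$
the pairs repeat and share their tables. Triples take their place and give a cube
root. The proof below shows that no choice of strides avoids these costs.

\begin{lemma}\label{rootphase}
If $\ell\le h/2$, then $E(S_t)=\Omega(MR)$.
\end{lemma}
\begin{proof}
By \eqref{entropy} we may assume that $g$ exceeds a large constant. Then
$M=\Theta(N)$. Let $k=3$ if $\ell\le h/3$, which forces $t=3$, and let $k=2$
otherwise. Fix an integer $0\le r\le\log g$, and put $\sigma=\nu+r$ and
$y=h-\sigma=\ell-r$. We show that with probability at least $1/2$, every DAG of
depth at most $t$ and size $S\le2^\sigma$ satisfies
\begin{equation}\label{claim}
S\ge\eta\,g\min\{2^{\sigma-kr},2^{ky}\},
\end{equation}
where $\eta>0$ is an absolute constant.

This suffices. For $k=3$ the minimum equals $2^\sigma8^{-r}$, since
$3\ell-\sigma=4g-r>0$. For $k=2$ it equals
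$2^\sigma\min\{4^{-r},\Lambda8^{-r}\}$. In both cases \eqref{claim} and
$S\le2^\sigma$ force $2^r\ge\eta'R$ for an absolute constant $0<\eta'\le1$. The
largest $r$ with $2^r<\eta'R$ lies in the permitted range, and it gives
$S_t>2^\sigma=\Omega(NR)$ with probability at least $1/2$.

To prove \eqref{claim}, consider the integers $z$ with $y-g/4\le z<y$. The
coupons are the contents of the blocks of level $y$. Let $\C_z$ consist of the
strings with exactly two ones in the left half, splitting at level $z$, and
exactly $k-2$ ones in the right half. The size of $\C_z$ and the expected number
of hits are
\begin{equation}\label{muz}
|\C_z|=\Theta(2^{ky+z-y}),\qquad \mu_z=\Theta(2^{\sigma-kr+z-y}).
\end{equation}
We will use
\begin{equation}\label{ranges}
g\le\ell\le\sigma,\qquad z\ge\ell-g/4-\log g,\qquad
\log\mu_z\ge\sigma-g/4-O(\log g).
\end{equation}

The \emph{core} of a hit $B$ is the sub-block $B'$ of level $z$ that holds the
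pair. Both blocks are rough, and the core has $4^{z-1}$ equally likely contents.
The hit is \emph{early} if the same node enters $B$ and $B'$, and \emph{late}
otherwise. The root reads at most $\sigma=h-y$ bits, so it does not enter $B$.
Hence the core of a late hit is entered in the third access or later. We bound
the number of late hits by Lemma~\ref{coupon} with $\gamma=1/8$.

\emph{Case $t=3$.} A late hit has $s(B')=z$. By Lemma~\ref{segment}, the cores of
the late hits have at most $A=2^{\sigma-z}$ different contents. Take the content
of the core as the key, so that $f=4^{z-1}$. By \eqref{ranges} and
$4\ell-h=4g$,
\[
\log(A/\mu_z)\le-g/2+O(\log g),\qquad \log(A/f)\le-13g/4+O(\log g).
\]

\emph{Case $t\ge4$.} Let $q=\lceil g/2\rceil$. The cores with $s(B')\ge q$ have at
most $A=2^{\sigma-q}$ different contents. With the same key as above,
\eqref{ranges} and (F1) give
\[
\log(A/\mu_z)\le-g/4+O(\log g),\qquad \log(A/f)\le-3g+O(\log g).
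\]
In any other late hit, the node that enters the core leaves the leftmost $1$
alone in a block of level greater than $v=z-q$. Take the address of this $1$
modulo $2^v$ as a second key, so that $f=2^v$. By Lemma~\ref{cheap}, these hits
have at most $A=O(2^{c_{t-3}\sigma})$ keys. By (F1) we have
$\log A\le\ell-g+O(\log g)$, and therefore
\[
\log(A/\mu_z)\le-3g/4+O(\log g),\qquad \log(A/f)\le-g/4+O(\log g).
\]

Lemma~\ref{coupon} covers all sets of keys at once. A union bound over $z$
therefore shows that, with probability $1-2^{-g/4+O(\log g)}$, every DAG under
consideration has at least $\mu_z/2$ early hits for every $z$.

Apply Lemma~\ref{coupon} once more, with the whole content as the key,
$\gamma=1/4$ and $A=\min\{\mu_z,|\C_z|\}/320$. For each $z$, the probability that
at most $A$ contents receive more than $\mu_z/4$ hits is at most $1/10$. By
Markov's inequality, with probability at least $4/5$ this happens for at most
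half of the values $z$. For each remaining $z$ the early hits have more than $A$
different contents, and each early hit has $s(B)>y-z$. The sets $\C_z$ are
disjoint, so Lemma~\ref{segment} and \eqref{muz} give \eqref{claim}.
\end{proof}

\begin{lemma}\label{polyphase}
We have $E(S_t)=\Omega(2^{\sigma_t})$.
\end{lemma}
\begin{proof}
Let $C$ be a large integer constant.

\emph{Case $\ell\le h/2$.} Put $c=c_{t-2}$ and
$\sigma=\lfloor\sigma_t\rfloor-C$. If $\sigma<\nu$, the claim follows from
\eqref{entropy} and (F2). So let $\sigma\ge\nu$. Then (F2) gives $\ell\ge h/3$,
and hence $\sigma\le2h/3\le2\ell$.

Let $y=h-\sigma\le\ell$, and let $\C$ consist of the strings of level $y$ with
exactly one $1$ in each half. Then $|\C|=4^{y-1}$ and
$\mu=\Theta(2^{h+y-2\ell})$, so $\mu=\Omega(2^y)$ and $\mu=O(|\C|)$. Put
$v=\lceil c\sigma\rceil+C$ and $q=y-v$. We have
\[
(\sigma-q)-(h+y-2\ell)\le(3+c)(\sigma-\sigma_t)+C+1\le1-2C.
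\]
Since $h+y-2\ell=2\nu-\sigma\le\sigma$, this also shows that $q\ge1$.

Suppose there is a DAG of depth at most $t$ and size at most $2^\sigma$. By
Lemma~\ref{segment}, the hits with $s(B)\ge q$ have at most
$2^{\sigma-q}=O(4^{-C}\mu)$ different contents. In any other hit, the node that
enters $B$ is not the root, and it leaves the left $1$ alone in a block of level
greater than $v$. By Lemma~\ref{cheap}, the addresses of these ones take
$O(2^{v-C})$ values modulo $2^v$.

Apply Lemma~\ref{coupon} with $\gamma=1/4$ to both kinds of keys. For large $C$,
with probability at least $1/2$ there are at least $3\mu/4$ hits, while sets of
keys of these two sizes receive at most $\mu/4$ hits each. On this event no such
DAG exists.

\emph{Case $\ell>h/2$.} Put $\tau=\lceil\sigma_t\rceil-1$, so that
$\nu<\tau<\sigma_t$ by (F3). Define the decreasing sequence
\[
y_1=h-\tau<\ell,\qquad y_{j+1}=y_j-\tau+\min\{\nu,y_j\}.
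\]
Suppose that exactly $i$ of $y_1,\dots,y_{t-1}$ are at least $\nu$. Then
$y_{i+1}=h-\tau-i(\tau-\nu)$, and from there on $\tau-y_j$ doubles in each step.
Hence
\[
y_t=2^{t-1-i}\bigl(h+i\nu-(i+1+c_{t-1-i})\tau\bigr)>0.
\]

Consider a DAG of size at most $2^{\tau-C}$. For $j<t$, the hits of level $y_j$
are the blocks with exactly one $1$, keyed by their $2^{y_j}$ possible contents.
Their expected number is $\Theta(N)$. Call such a hit $B$ \emph{fast} if
$s(B)\ge y_j-y_{j+1}$. By Lemma~\ref{segment}, the fast hits have at most
$2^{-C}\min\{N,2^{y_j}\}$ different contents.

Apply Lemma~\ref{coupon} on these $t-1$ levels, choosing first $\gamma$ small and
then $C$ large. With probability at least $1/2$, for every such DAG some hit of
level $y_1$ has its $1$ in no fast hit of any level. By induction, the lookup of
this $1$ is at level at least $y_j$ after $j$ accesses. Indeed, the next access
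either stays at level $y_j$ or above, or enters a block of level $y_j$ that is
not fast. After $t$ accesses the lookup is still in a block that contains both
labels. So the depth exceeds $t$.
\end{proof}

Lemmas \ref{dense} and \ref{sparse} give the upper bound in the following
theorem. Lemmas \ref{rootphase} and \ref{polyphase}, together with (F3), give the
lower bound.

\begin{theorem}\label{main}
Fix $t\ge3$ and $\delta\ge2$. For every distribution on $\delta$ next hops for
which $N$ exceeds a constant depending on $t$ and $\delta$, the expected minimum
number of \textbf{pointers} in a multibit prefix DAG of depth at most $t$ is
\[
E(S_t)=\Theta\left(\frac{nH}h\,R+2^{\sigma_t}\right),
\]
with $R$ and $\sigma_t$ as in \eqref{Rdef} and \eqref{sigmadef}.
\end{theorem}

The factor $R$ is bounded exactly when $\ell\le\alpha_th+O(1)$, and in that range
$2^{\sigma_t}=O(M)$ by (F2). Since $H=\Theta(\ell2^{-\ell})$, we obtain the
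thresholds.

\begin{corollary}
Under the assumptions of Theorem~\ref{main}, depth $t$ meets the entropy bound if
and only if $H=\Omega(n^{-\alpha_t}\log n)$.
\end{corollary}

\subsection{Two accesses and fixed strides}

A DAG has \emph{fixed strides} if, for each $i$, all nodes visited in the $i$-th
access of a lookup have the same stride. Let $F_t\ge S_t$ be the least size of
such a DAG of depth at most $t$. In this subsection $t\ge2$ need not be constant,
and the constants in the estimates for $F_t$ depend only on $\delta$.

First let $\ell\le h/5$, and take $K$ and $y$ from \eqref{Kdef}. Put
$r=\lceil y/K^{t-1}\rceil$ and $x_i=rK^{i-1}$. The $i$-th access leads to level
$\max\{0,y-x_i\}$, and each different content gets one table. As in
Lemma~\ref{dense}, the light contents cost $O(M)$. By \eqref{heavy}, the heavy
contents of level $y-x_i$ cost at most
$2^{h-y-Kx_i}2^{x_{i+1}-x_i}=2^{h-y-x_i}$ in expectation, and these terms sum to
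$O(M)$. The root has $O(M2^r)$ pointers, and $r\le\ell/K^{t-1}+2$. Thus
\begin{equation}\label{fixup}
\log\frac{E(F_t)}M\le\frac\ell{K^{t-1}}+O(1)\qquad(\ell\le h/5).
\end{equation}

For the lower bound let $\ell\le h/2$. Let $k$ be the least odd integer with
$k\ge6h/\ell$, so that $13\le k\le7h/\ell$. Put
\[
\lambda=\ell+\lceil\log k\rceil,\qquad
r=\left\lfloor\frac\ell{2(6k)^{t-1}}\right\rfloor,\qquad x_i=r(6k)^{i-1}.
\]
Then $2^{h-\lambda}=\Theta(M)$ and $x_t\le\ell/2$. We show that
$E(F_t)=\Omega(M2^r)$. By \eqref{entropy} we may assume $r\ge1$, which implies
$\varepsilon\le1/2$ and $t\le h$.

For $i<t$, let $\C$ consist of the strings of level $\lambda-x_i$ with exactly
$k$ ones. They are rough, because $k$ is odd. Their length $L$ satisfies $L\ge k$
and $k2^{-x_i}\le L\varepsilon\le2k$. Using $\binom Lk\ge(L/k)^k$ and
$1-\varepsilon\ge4^{-\varepsilon}$, we get
\[
\mu\ge2^{h-\lambda}\,2^{-kx_i}\,2^{-4k}\ge2^{h-\lambda-5kx_i}\ge2^{h/4}/(2k).
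\]
Also $|\C|\ge\mu$, since $n\varepsilon^k\le1$. Apply Lemma~\ref{coupon} with the
content as the key, $\gamma=1/4$ and
\[
A=2^{h-\lambda+r-(x_{i+1}-x_i)}\le2^{-11x_i}\mu .
\]
The failure probability is at most $16/\mu+32\cdot2^{-11x_i}$, and the sum of
these over $i<t$ is less than $1/2$. So with probability at least $1/2$, on each
of these levels the hits have more than $A$ different contents.

On this event, consider a DAG with fixed strides and size at most
$2^{h-\lambda+r}$. Its root leads to level at least $\lambda-x_1$. All rough
blocks of level $\lambda-x_i$ have the same value $s(B)$, and
Lemma~\ref{segment} gives $s(B)<x_{i+1}-x_i$. By induction, $t$ accesses do not
get below level $\lambda-x_t>0$. Since $T$ is rough, the depth exceeds $t$.
Therefore
\begin{equation}\label{fixlow}
\log\frac{E(F_t)}M\ge\frac\ell2\left(\frac\ell{42h}\right)^{t-1}-O(1)
\qquad(\ell\le h/2).
\end{equation}

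For $t=2$ this argument does not need fixed strides. The second access must read
all remaining bits of each hit, so every hit has $s(B)=\lambda-x_1>x_2-x_1$,
which contradicts Lemma~\ref{segment}. For $\ell>h/2$, Theorem~\ref{main} rules
out the entropy bound at every constant depth. Since $K=\Theta(h/\ell)$, we have
proved the following.

\begin{theorem}\label{fixed}
Fix $\delta$ and let $N$ be large enough. The bounds \eqref{fixup} and
\eqref{fixlow} hold for every $t\ge2$, and for $t=2$ they also hold with $S_2$ in
place of $F_2$. For constant $t$,
\[
E(F_t)=O(nH/h)\quad\text{if and only if}\quad\ell=O(h^{1-1/t}).
\]
Likewise, $E(S_2)=O(nH/h)$ if and only if $\ell=O(\sqrt h)$, that is,
$H\ge2^{-O(\sqrt{\log n})}$.
\end{theorem}

\subsection{Asymptotics}

Let $h\to\infty$ and $H=n^{-\alpha+o(1)}$ with a constant $0\le\alpha<1$. By
Theorem~\ref{main}, the overhead $E(S_t)/M$ is as follows.
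\[
\begin{array}{c|ccc}
 & \alpha<\alpha_t & \alpha_t<\alpha<\alpha_{t+1} & \alpha>\alpha_{t+1}\\ \hline
t=3 & \Theta(1) & \Theta(h^{1/3}) & n^{\Theta(1)}\\
t\ge4 & \Theta(1) & \Theta(h^{1/2}) & n^{\Theta(1)}
\end{array}
\]
For $0<\alpha<1/5$, three accesses meet the entropy bound. With fixed strides,
Theorem~\ref{fixed} shows that $\Theta(\log h)$ accesses are necessary and
sufficient.

Since $\alpha_t\to1/2$, for every $\alpha<1/2$ the factor $\log(1/H)$ in
\cite{TRK} can be removed while the depth drops from $h$ to a constant. For
$\alpha>1/2$ the factor remains at every depth. To see this, replace each table
of stride $s$ by a tree of $2^s-1$ binary nodes. By \eqref{unique}, the original
size is at least the number of different rough contents in $T$. On each level
$\nu\le j\le\ell$, each of the $2^j$ strings with a single $1$ occurs with
probability $\Theta(2^{\nu-j})$. The expected size is therefore
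\[
\Omega\bigl(N(\ell-\nu)\bigr)=\Omega\bigl(M\log(1/H)\bigr).
\]

\end{document}
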